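\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ball}{Ball}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sg}{sg}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cor}[1]{\langle #1\rangle}

\title{Packing Stable Matchings Beyond Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ganesh, Vishwa Prakash, Nimbhorkar and Philip find a largest collection of
edge-disjoint stable matchings of a bipartite graph in linear time. We extend
their theorem, as an approximation result, to every graph with strict
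preferences that has a stable matching. Suppose that the graph has $n$ vertices
and $m$ edges, and comes with a split into two sides that leaves $t$ edges
inside the sides. Each edge may be used $c$ times, where $c\ge1$ is fixed.
\begin{enumerate}
\item Our algorithm is exact if $t=0$. Otherwise it finds, in polynomial time, a
collection whose size is within a factor $O(\min\{n,t\}^{1/c})$ of the optimum,
and also within $O(m^{1/(c+1)})$. The time is linear for bounded $t$. At the cost
of a logarithmic factor in the ratio, it is $O(m\log\log n)$ for all $t$.
\item Unless $\mathsf{P}=\mathsf{NP}$, the dependence on $t$ is optimal up to a
constant factor, and the exponents of $n$ and $m$ are optimal, for every $c$.
\end{enumerate}
In particular, the maximum number of disjoint stable matchings in a roommates
instance is NP-hard to approximate within $n^{1-\varepsilon}$. Previously only
factors below $3$ were ruled out.
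\end{abstract}

\section{Introduction}\label{sec:intro}

An \emph{instance} is a finite simple graph $G$ whose vertices, the
\emph{agents}, rank their neighbors strictly and prefer any neighbor to being
unmatched. It has $n$ agents, $m\ge1$ edges and no isolated vertex.

\begin{definition}[Stable matching]
An edge $uv\notin M$ \emph{blocks} a matching $M$ if each of $u,v$ prefers the
other to its situation in $M$. A matching is \emph{stable} if no edge blocks it,
and $G$ is \emph{solvable} if it has a stable matching.
\end{definition}

Bipartite instances are always solvable~\cite{GS}. General instances make up the
\textsc{Stable Roommates} problem, and their solvability can be tested
efficiently~\cite{Irving}.

When the same agents are paired in many rounds, we would like every round to be
stable and no pair to recur often. The main theorem of Ganesh, Vishwa Prakash,
Nimbhorkar and Philip~\cite{GVNP} says that in a bipartite instance a largest
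collection of pairwise edge-disjoint stable matchings can be found in linear
time. On general graphs the problem is NP-hard~\cite{GVNP,AB}, so an extension
of their theorem has to give something up. We determine how much, in terms of
the distance from the bipartite case and the number of repetitions allowed.

\begin{definition}[Packing, hitting set, split]
A \emph{$c$-packing} is a multiset of stable matchings in which every edge
occurs at most $c$ times. The largest size of a $c$-packing is $\nu_c(G)$. A
\emph{hitting set} is a set of edges that meets every stable matching. A
\emph{split} is any partition of the agents into two sides $\mathcal M$ and
$\mathcal W$, and $t$ is the number of edges with both ends on the same side.
\end{definition}

\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textsc{Stable $c$-Packing}\\
\textbf{Input:} A solvable instance $G$ and a split.\\
\textbf{Task:} Output a $c$-packing of $G$ that is as large as possible.
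\end{minipage}}
\medskip

The problem solved in~\cite{GVNP} is the case $c=1$, $t=0$. If no natural split
is available, an arbitrary one can be supplied. Every hitting set $B$ satisfies
$\nu_c(G)\le c|B|$, so a small hitting set certifies that a packing is nearly
optimal. Throughout, $c\ge1$ and $\varepsilon>0$ are fixed, and hidden constants
may depend on them. Our main result is the following.

\begin{theorem}\label{thm:main}
Given a solvable instance and a split, let $s=\min\{n,t\}$. One can
deterministically compute a $c$-packing $\cS$ and a hitting set $B$ with the
following guarantees.
\begin{enumerate}
\item[(a)] If $t=0$: time $O(m)$ and $|\cS|=c|B|$, so $\cS$ is optimal.
\item[(b)] If $t\ge1$: time $O(sm+s^3)$ and $|B|=O(s^{1/c})\,|\cS|$.
\item[(c)] If $t\ge1$, alternatively: time $O(m\log\log n)$ and
$|B|=O(s^{1/c}\log 2s)\,|\cS|$. The time drops to $O(m)$ if this bound is
relaxed by a factor $n^{\varepsilon}$.
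\end{enumerate}
\end{theorem}

Part (a) is known~\cite{GVNP,FFK}. The contribution is in parts (b) and (c).

\begin{corollary}\label{cor:main}
For $t\ge1$, \textsc{Stable $c$-Packing} can be approximated in polynomial time
within a factor $O(\min\{t^{1/c},n^{1/c},m^{1/(c+1)}\})$. In linear time it can
be approximated within $O(\min\{n^{1/c+\varepsilon},m^{1/(c+1)+\varepsilon}\})$,
and within a constant if $t$ is bounded.
\end{corollary}

For disjoint matchings the ratio is thus $O(t)$, however large the instance is.
The bounds in $n$ and $m$ are trivial for $c=1$, but allowing each pair to meet
twice already gives ratio $O(\sqrt n)$ on all solvable instances. We prove
matching lower bounds for every $c$.

\begin{theorem}\label{thm:hard}
The following hold for solvable instances, with incomplete lists allowed.
\begin{enumerate}
\item[(a)] For every integer $k>c$, it is NP-hard to distinguish $\nu_c\ge k$
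from $\nu_c=c$, even given a split with
$t=(2k+1)^{c+1}-(2k-1)^{c+1}=O(k^c)$.
\item[(b)] It is NP-hard to approximate $\nu_c$ within $n^{1/c-\varepsilon}$, or
within $m^{1/(c+1)-\varepsilon}$.
\item[(c)] For every $k>c$ there is an instance with $n,t=O(k^c)$,
$m=O(k^{c+1})$ and $\nu_c=c$ in which every hitting set has at least $k/(c+1)$
edges.
\end{enumerate}
\end{theorem}

So, unless $\mathsf{P}=\mathsf{NP}$, the best ratio attainable in polynomial
time is $\Theta(t^{1/c})$ as a function of $t$. By part (c), the bound on
$|B|/|\cS|$ in Theorem~\ref{thm:main}(b) has the right order unconditionally.

\subsection{Related Work}

\paragraph*{Bipartite instances:}
Fleiner, Frank and Kir\'aly~\cite{FFK} proved that $\nu_1$ equals the size of a
smallest hitting set, and solved capacitated and minimum-cost versions of the
packing problem. Theorem~\ref{thm:main} extends their min-max relation, in
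approximate form, to general graphs. Diverse collections of stable matchings
are computed in~\cite{BLS,IMMS}. These results rest on the distributive lattice
of stable matchings, which roommates instances lack.

\paragraph*{Roommates instances:}
The current version of~\cite{GVNP} shows that deciding $\nu_1\ge3$ is
NP-complete. Antony and Borse~\cite{AB} independently proved this for
$\nu_1\ge k$, for every fixed $k\ge2$. They also ruled out approximation factors
below $3$, and observed that a single stable matching approximates $\nu_1$
within the smaller of the maximum degree and the treewidth. These are the best
earlier bounds that we know of, and we know of none for $c\ge2$. Cheng and
Rosenbaum~\cite{CR} use a different distance from the bipartite case to find
one cheapest stable matching.

\paragraph*{Origins of the techniques:}
Describing roommates matchings by 2-SAT goes back to Gusfield~\cite{Gus88} and
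Feder~\cite{Feder}, and the route through the double cover to Dean and
Munshi~\cite{DM}. The local improvement in Section~\ref{sec:alg} is a directed
version of the separator arguments of Kierstead, Szemer\'edi and
Trotter~\cite{KST} and Papasoglu~\cite{Pap}. Section~\ref{sec:fast} combines
region growing~\cite{GVY} with the parallel search of Even, Itai and
Shamir~\cite{EIS}. Placing a hard gadget at each crossing of a grid is an idea
from disjoint paths~\cite{GKRSY}, and our gadget is a system of poset
inequalities in the style of~\cite{PT}. As in~\cite{Feder,GVNP,AB}, clauses are
enforced by edges that can block but are never matched.

\section{Preliminaries}\label{sec:prelim}

All stable matchings of an instance cover the same agents~\cite{GI}. Hence the
edges at any covered agent form a hitting set.

\paragraph*{Rotations.}
The stable matchings of a bipartite instance $H$ form a distributive lattice,
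in which going up makes the men worse off and the women better off. If $M'$
covers $M$ in this lattice, then $M\triangle M'$ is a single cycle. The pair
$(M\setminus M',M'\setminus M)$ is a \emph{rotation}. It \emph{removes} the
first set, \emph{adds} the second, and \emph{moves} the agents on the cycle.

\begin{theorem}[{\cite{Gus87}, \cite[Sections 2.5, 3.2, 3.3]{GI}}]\label{thm:rot}
Let $H$ be a bipartite instance.
\begin{enumerate}
\item Every maximal chain of the lattice uses each rotation once. The set $I(M)$
of rotations used below $M$ is the same for all maximal chains through $M$. The
map $I$ is a bijection onto the down-closed sets of a partial order on the
rotations.
\item An edge $e$ that lies in some stable matching is added by at most one
rotation $a(e)$ and removed by at most one rotation $b(e)$. Put $a(e)=\bot$,
respectively $b(e)=\top$, if there is none. Then $e\in M$ if and only if
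$a(e)\in I(M)\cup\{\bot\}$ and $b(e)\notin I(M)$.
\item The partial order is generated by pairs of rotations that are charged to
edges of $H$, at most two to each edge. In a pair charged to $uv$, one rotation
moves $u$ and the other moves $v$.
\end{enumerate}
The rotations, the maps $a,b$ and these pairs can be computed in linear time.
\end{theorem}

\paragraph*{The implication digraph.}
Let $G$ be solvable. Its \emph{double cover} $H$ has a man $v'$ and a woman
$v''$ for each agent $v$, and edges $u'v''$ and $v'u''$ for each edge $uv$, with
the inherited preferences. Let $\sigma$ exchange $v'$ and $v''$ for all $v$. The
stable matchings of $G$ correspond to the stable matchings of $H$ fixed by
$\sigma$.

The map $\sigma$ reverses the lattice of $H$. So each rotation $\rho=(E_1,E_2)$
has a \emph{mirror} rotation $\bar\rho=(\sigma E_2,\sigma E_1)$. Reversing a
maximal chain through $M$ gives
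\begin{equation}\label{eq:mirror}
I(\sigma M)=\{\bar\rho:\rho\notin I(M)\}.
\end{equation}
It follows that mirroring reverses the order on rotations. Also
$\bar\rho\ne\rho$, since some $M$ is fixed by $\sigma$.

Let $X$ consist of the rotations together with $\bot$ and $\top=\bar\bot$. A
subset of $X$ is \emph{symmetric} if it equals its mirror image. The mirror of
an arc $x\to y$ is $\bar y\to\bar x$. The digraph $D$ on $X$ has the following
arcs.
\begin{itemize}
\item Arcs of length $0$ go from the later to the earlier rotation of each
generating pair, and from every other vertex to $\bot$. Their mirrors are
included, also with length $0$.
\item For each edge $e$ in a stable matching of $H$, there is an arc
$a(e)\to b(e)$ of length $1$. It is \emph{labelled} by the edge of $G$ under
$e$. The two arcs with a given label are mirrors of each other.
\end{itemize}
We can build $D$ in time $O(m)$. A \emph{solution} is a set $T\subseteq X$ that
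contains exactly one of $x,\bar x$ for every $x$, and that no arc of length $0$
leaves. An arc leaves a solution if and only if its mirror does. By
Theorem~\ref{thm:rot} and~\eqref{eq:mirror}, the solutions are the sets
$I(M)\cup\{\bot\}$ with $\sigma M=M$. Thus the stable matchings of $G$ are
exactly the sets
\[
M(T)=\{\text{labels of the arcs leaving }T\},\qquad T\text{ a solution}.
\]
Finding one solution is a 2-SAT problem, and takes time $O(m)$~\cite{EIS}.

Write $\Ball(u,r)=\{y:\dist(u,y)\le r\}$ for directed distance in $D$. A set is
\emph{consistent} if it contains no pair $y,\bar y$.

\begin{lemma}\label{lem:walk}
The labels on a closed walk through $u$ and $\bar u$ form a hitting set. If
$\Ball(u,r)$ is inconsistent, then $\dist(u,\bar u)\le2r$.
\end{lemma}
\begin{proof}
A solution contains exactly one of $u,\bar u$, so some arc of the walk leaves
it. If $y,\bar y\in\Ball(u,r)$, follow a shortest path from $u$ to $y$ and then
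the mirror of a shortest path from $u$ to $\bar y$.
\end{proof}

\section{Finding Large Packings}\label{sec:alg}

We first confine the non-bipartite behavior of $G$ to a few vertices of $D$.
We then cover these vertices by $c$ slowly varying functions, and read a packing
off their level sets.

\begin{definition}[Terminals]
A symmetric set $U\subseteq X$ containing $\bot$ is a set of \emph{terminals}
with \emph{default} $T^*\subseteq X\setminus U$ if $T^*$ contains exactly one of
$x,\bar x$ for each $x\notin U$, and no arc of $D-U$, of either length, leaves
$T^*$.
\end{definition}

\begin{lemma}\label{lem:terminals}
In time $O(m)$ we can find terminals $U$ and a default with
$|U|\le\min\{4\mu,20t\}+2$, where $\mu\le n/2$ is the size of a stable matching.
\end{lemma}
\begin{proof}
Exactly $2\mu$ arcs leave a solution $T$. For the first bound, let $U$ consist
of their ends and $\bot,\top$, and let $T^*=T\setminus U$.

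For the second, divide the agents of $H$ into the halves
$H_1=\{v':v\in\mathcal M\}\cup\{v'':v\in\mathcal W\}$ and $H_2=\sigma H_1$.
Exactly $2t$ edges cross between them. Let $P_i$ be the set of rotations that
move only agents of $H_i$, so that $P_2$ is the mirror of $P_1$. Every other
rotation adds or removes a crossing edge, so there are at most $4t$ others.

No arc of length $1$ joins $P_1$ and $P_2$, since its two rotations move a common
agent. An arc of length $0$ between $P_1$ and $P_2$ comes from a pair charged to
a crossing edge, or is the mirror of such an arc. These arcs have at most $16t$
ends. Let $U$ consist of these ends and of all vertices outside $P_1\cup P_2$,
and let $T^*=P_1\setminus U$.
\end{proof}

\paragraph*{The bipartite case:}
For completeness we prove Theorem~\ref{thm:main}(a), following~\cite{FFK}. If
$t=0$, every arc or its mirror lies in $D_1=D[P_1\cup\{\bot,\top\}]$. Let
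$\lambda$ be the distance from $\bot$ to $\top$ in $D_1$. It is finite, because
the successive stable edges of a covered man form a path. For $0\le i<\lambda$,
the ball of radius $i$ around $\bot$ in $D_1$ extends to a solution by adding
$\bar y$ for each $y\in P_1$ outside the ball. An arc of $D_1$ leaves at most
one of these balls, so we get $\lambda$ disjoint stable matchings. Take each of
them $c$ times. A shortest path, closed by the arc $\top\to\bot$, gives a
hitting set of size at most $\lambda$, hence exactly $\lambda$. One
breadth-first search suffices for all this.

\paragraph*{Potentials:}
Now fix $U$ and $T^*$ as in Lemma~\ref{lem:terminals}, and put
$q=\lfloor|U|^{1/c}\rfloor+1$. Thus $q^c>|U|$.

\begin{definition}[Potential]
Let $k\ge1$ be an integer. A \emph{$k$-potential} on a symmetric set $Y$ is a
map $f:Y\to\{-k,\dots,k\}$ with $f(\bar y)=-f(y)$ for all $y$, and with
$f(y)\ge f(x)-\ell$ for each arc $x\to y$ of length $\ell$ in $D[Y]$. It
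\emph{saturates} $y$ if $|f(y)|=k$.
\end{definition}

For integers $z$ and $i\ge0$, let $\sg_i(z)$ be the sign of $z$ if $|z|>i$, and
$0$ otherwise. This function of $z$ is odd and nondecreasing, and
\begin{equation}\label{eq:sg}
\sg_i(z)\ne\sg_i(z+1)\quad\text{only if}\quad i=\min\{|z|,|z+1|\}.
\end{equation}

\begin{lemma}\label{lem:round}
Given $k$-potentials $f_1,\dots,f_c$ on $X$ such that each terminal is saturated
by at least one of them, we can find a $c$-packing of size $k$ in time $O(m)$.
\end{lemma}
\begin{proof}
For $0\le i<k$, give each $y\in X$ the vector
$(\sg_i(f_1(y)),\dots,\sg_i(f_c(y)))$. Put $y$ in $T_i$ if the first nonzero
entry is positive, or if the vector is zero and $y\in T^*$. Terminals have
nonzero vectors, so $T_i$ contains exactly one of $y,\bar y$ for every $y$.

Suppose that an arc $x\to y$ leaves $T_i$. The vectors of $x$ and $y$ are not
both zero, since no arc of $D-U$ leaves $T^*$. Let $j$ be the first index at
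which one of them is nonzero. Then $\sg_i(f_j(x))\ge0\ge\sg_i(f_j(y))$, and one
of these inequalities is strict. Hence $f_j(x)>f_j(y)$. So the arc has length
$1$ and $f_j(x)=f_j(y)+1$. By~\eqref{eq:sg}, the arc and $j$ determine $i$.

Therefore each $T_i$ is a solution, and each arc leaves at most $c$ of them. To
list the matchings $M(T_i)$, test the at most $c$ candidate values of $i$ for
each arc. Note that $k\le cm$, as stable matchings are nonempty.
\end{proof}

We build potentials by the following operation, which we call \emph{carving}.

\begin{lemma}\label{lem:carve}
Let $Y$ be symmetric and take balls in $D[Y]$. Suppose that $\Ball(u,r+2k)$ is
consistent. Call $C=\Ball(u,r)$ the \emph{core} and $\Ball(u,r+2k)\setminus C$
the \emph{shell}. Any $k$-potential $f$ on $Y\setminus(C\cup\bar C)$ can be
turned into a $k$-potential on $Y$ that saturates $C\cup\bar C$, changing
existing values only on the shell and its mirror.
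\end{lemma}
\begin{proof}
Define
\[
g(y)=\max\{-k,\min\{k,\;k+r-\dist(u,y)\}\},\qquad g^*(y)=-g(\bar y).
\]
Both functions satisfy the arc inequalities, $g^*$ by way of the mirror arcs. By
consistency one of $g(y),g(\bar y)$ equals $-k$, so $g\le g^*$. We have
$g=g^*=k$ on $C$ and $g=g^*=-k$ on $\bar C$. Let $f'$ take this common value on
$C\cup\bar C$, and let $f'=\min\{\max\{f,g\},g^*\}$ elsewhere.

The interval $[g(\bar y),g^*(\bar y)]$ is the negative of $[g(y),g^*(y)]$, so
$f'(\bar y)=-f'(y)$. Outside $\Ball(u,r+2k)$ and its mirror the interval is
$[-k,k]$, so $f'=f$ there. Consider an arc $x\to y$ of length $\ell$. If neither
end lies in $C\cup\bar C$, its inequality holds because maxima and minima
preserve it. If $x\in C\cup\bar C$, then
$f'(y)\ge g(y)\ge g(x)-\ell=f'(x)-\ell$. If $y\in C\cup\bar C$, then
$f'(y)=g^*(y)\ge g^*(x)-\ell\ge f'(x)-\ell$.
\end{proof}

\paragraph*{The algorithm:}
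Let $\lambda=\min_{u\in U}(\dist(u,\bar u)+\dist(\bar u,u))$. This is finite
because $\bot\in U$. By Lemma~\ref{lem:walk} there is a hitting set of size at
most $\lambda$, and so $\lambda\ge1$. Call a terminal $u$ \emph{good} if
$\dist(u,\bar u)\ge\lambda/2$. At least one of $u,\bar u$ is good. Put
\[
k=\Big\lfloor\frac{\lambda-1}{8cq}\Big\rfloor,\qquad
r_j=2kq(c-j)\quad(0\le j\le c).
\]
Since $2r_0<\lambda/2$, the ball $\Ball(u,r_0)$ is consistent for every good $u$.

Algorithm~\ref{alg:pack} works in $c$ stages. Each stage divides by $q$ an upper
bound on the number of unsaturated terminals near a good terminal. All carving
is done with $Y=X$, discarding the old values on the core and its mirror.

\begin{algorithm}[hbt]
\caption{Packing stable matchings}\label{alg:pack}
\begin{algorithmic}[1]
\State $B\gets$ the labels on a closed walk attaining $\lambda$
\If{$k=0$} \Return one stable matching, and $B$ \EndIf
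\State $U_0\gets U$
\For{$j=1,\dots,c$}
  \State $f_j\gets0$; \ $U_j\gets U_{j-1}$
  \While{some good $u$ has $|\Ball(u,r_j)\cap U_j|>|U|/q^j$}
    \State choose $r\in\{r_j,r_j+2k,\dots,r_{j-1}-2k\}$ whose shell has at most
           $|U|/q^j$ members of $U_{j-1}$\label{line:choose}
    \State carve $f_j$ with the core $\Ball(u,r)$
    \State $U_j\gets$ the members of $U_{j-1}$ not saturated by $f_j$
  \EndWhile
\EndFor
\State \Return the packing of Lemma~\ref{lem:round}, and $B$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stages}
Let $k\ge1$. Line~\ref{line:choose} always finds a radius, each stage carves at
most $|U|$ times, and $U_c=\varnothing$ at the end.
\end{lemma}
\begin{proof}
We show by induction that stage $j$ ends, and that then
\begin{equation}\label{eq:inv}
|\Ball(u,r_j)\cap U_j|\le|U|/q^j\quad\text{for every good }u.
\end{equation}
This is trivial for $j=0$. In stage $j$, the $q$ shells in
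line~\ref{line:choose} are disjoint subsets of $\Ball(u,r_{j-1})$.
By~\eqref{eq:inv} for $j-1$, one of them has at most $|U|/q^j$ members of
$U_{j-1}$.

The sets $U_{j-1}$ and $U_j$ are symmetric. The core contains $\Ball(u,r_j)$ and
is disjoint from its mirror. So carving removes more than $2|U|/q^j$ members
from $U_j$. New members can only come from the shell and its mirror, so at most
$2|U|/q^j$ are added. Hence $|U_j|$ strictly decreases, and the loop stops
within $|U|$ iterations with~\eqref{eq:inv} true.

As $|U|/q^c<1$, no good terminal lies in $U_c$. By symmetry $U_c$ is empty.
\end{proof}

So Lemma~\ref{lem:round} applies, and the algorithm returns a $c$-packing $\cS$
of size $\max\{k,1\}$. We get
\[
|B|\le\lambda\le8cq(k+1)\le16cq\,|\cS|=O(|U|^{1/c})\,|\cS|.
\]

\paragraph*{Time complexity:}
Breadth-first search from all terminals takes time $O(|U|m)$. There are at most
$c|U|$ carvings. Each takes time $O(m+|U|^2)$, including the search for $u$ and
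$r$. Since $|U|=O(s)$, Theorem~\ref{thm:main}(b) follows.

\section{A Nearly Linear-Time Algorithm}\label{sec:fast}

To avoid searching from every terminal, we delete each core once it is found and
charge the search to it. This costs a logarithmic factor in the radii.

\begin{lemma}\label{lem:fast}
Given $k\ge1$ and a nonempty symmetric set $A\subseteq U$, we can find in time
$O(m)$ either a $k$-potential on $X$ that saturates all but at most $|A|/q$
members of $A$, or a hitting set of size $O(kq\log|U|)$.
\end{lemma}
\begin{proof}
Let $\vol(y)$ be one plus the number of arcs at $y$ in $D$, so $\vol(X)=O(m)$.
Give $y$ the weight $w(y)=|A|\vol(y)/\vol(X)$, plus $1$ if $y\in A$. Then
$w(\bar y)=w(y)$ and $w(X)=2|A|$.

Start with $Y=X$. A \emph{search} from $u\in A\cap Y$ examines
$r=0,2k,4k,\dots$ in turn, growing $\Ball(u,r+2k)$ in $D[Y]$. It \emph{aborts}
if this ball is inconsistent. Otherwise it \emph{succeeds} if the shell weighs
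at most $1/(2q)$ times as much as the core $\Ball(u,r)$, and continues if not.
The first core weighs at least $1$, and each continuation multiplies the weight
by more than $1+1/(2q)$. So the search ends at radius $O(kq\log|U|)$. Every
round but the last adds a vertex, so the time is linear in the volume of the
last ball.

While there is some $u\in A\cap Y$, run the searches from $u$ and $\bar u$,
alternating their elementary steps. If both abort, Lemma~\ref{lem:walk} gives
the hitting set and we stop; this last pair of searches costs $O(m)$. Otherwise
stop both as soon as one succeeds, and delete its core $C$ and the mirror
$\bar C$ from $Y$. The last ball of that search weighs at most $2w(C)$, so the
two searches cost $O(w(C)\vol(X)/|A|)$. The cores are disjoint, so these costs
sum to $O(m)$.

Once $A\cap Y=\varnothing$, take the zero potential on $Y$. Undo the deletions
in reverse order by Lemma~\ref{lem:carve}, each in time linear in the size of
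its ball. Every member of $A$ is saturated when it is restored, and can change
afterwards only if it lies in a shell or a mirrored shell. Hence the number of
unsaturated members of $A$ is at most
\[
\sum 2w(\text{shell})\le\frac1{2q}\sum2w(\text{core})\le\frac{w(X)}{2q}
=\frac{|A|}{q}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
A \emph{trial} for $k$ applies Lemma~\ref{lem:fast} up to $c$ times, first to
$U$ and then to the terminals that no potential so far saturates. If it finds a
hitting set, the trial \emph{fails}. Otherwise no terminal is left, as
$q^c>|U|$. Then the trial \emph{succeeds}: Lemma~\ref{lem:round}, with zero
potentials added if needed, gives a $c$-packing of size $k$. A trial takes time
$O(m)$.

For an integer $L\ge2$, consider $k=L^i$ with $0\le i\le\lceil\log_Ln\rceil$.
Count the first value as a success, witnessed by any stable matching. Count the
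last as a failure, witnessed by the fewer than $n$ edges at a covered agent.
Bisection, keeping a success at the lower end and a failure at the upper end,
finds a success at some $k$ and a failure at $Lk$. This gives $|\cS|=k$ and
$|B|=O(Lkq\log|U|)$. With $L=2$ there are $O(\log\log n)$ trials, and with
$L=\lceil n^\varepsilon\rceil$ there are $O(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The bounds in $t$ and $n$ follow from $\nu_c\le c|B|$. By
Lemma~\ref{lem:terminals}, the ratio of Algorithm~\ref{alg:pack} is also
$O(\mu^{1/c})$. One of the $2\mu$ covered agents has degree at most $m/\mu$, so
$\nu_c\le cm/\mu$, and any nonempty packing has ratio $O(m/\mu)$. Finally,
$\min\{\mu^{1/c},m/\mu\}\le m^{1/(c+1)}$. The same argument applies to the
linear-time algorithm, run with $\varepsilon/2$ to absorb the logarithm.
\end{proof}

\section{Hardness of Approximation in Roommates Instances}\label{sec:hard}

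We now prove Theorem~\ref{thm:hard}. We reduce from the following problem. A
formula $\varphi$ has variables with values in $\{1,2\}$ and a set of triples
$\gamma=(y_1,y_2,y_3)$, whose entries are variables or the constants $1,2$. A
triple is satisfied if $y_2=y_1$ or $y_2=y_3$. The triples $(y,1,\tilde y)$ and
$(y,2,\tilde y)$ force $\tilde y\ne y$, and then $(x,\tilde y,z)$ says that
$x,y,z$ are not all equal. So satisfiability is NP-hard, by reduction from
monotone not-all-equal 3-SAT~\cite{Schaefer}.

Let $N$ be the total number of variables and triples, and let $k>c$. Put $d=c+1$
and $[d]=\{1,\dots,d\}$. Let $\one_S\in\mathbb Z^d$ be the indicator vector of
$S\subseteq[d]$, and put $\one=\one_{[d]}$ and $e_j=\one_{\{j\}}$. We first
encode $\varphi$ in a $d$-dimensional grid, and then turn the grid into a simple
graph with preferences.

\paragraph*{The grid:}
Every point of $Q=\{-k,\dots,k\}^d$ is a \emph{node}, and we impose the
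inequality $x\le x+e_j$ whenever both points lie in $Q$. The \emph{cell} at
$x\in\{-k,\dots,k-1\}^d$ has the corners $\cor S=x+\one_S$. Each cell gets its
own further nodes $y^-,y^+$ for every variable $y$, and $\gamma^-,\gamma^+$ for
every triple $\gamma$. Let $K=[d]\setminus\{1,2\}$. For a constant
$i\in\{1,2\}$, the symbols $i^-$ and $i^+$ denote the corners $\cor{\{i\}}$ and
$\cor{K\cup\{i\}}$. In each cell we impose
\begin{align*}
&y^-\le\cor{\{1,2\}},\quad y^-\le y^+,\quad \cor K\le y^+
 &&\text{for each variable }y,\\
&\gamma^-\le y_1^-,\quad\gamma^-\le y_2^-,\quad y_2^+\le\gamma^+,\quad
 y_3^+\le\gamma^+&&\text{for each triple }\gamma=(y_1,y_2,y_3).
\end{align*}
The \emph{watched pairs} of a cell are
\begin{itemize}
\item $(\cor S,\cor T)$ for all $S\subseteq T$ with
$(S,T)\ne(\varnothing,[d])$;
\item $(y^-,\cor{[d]})$ and $(\cor\varnothing,y^+)$ for each variable $y$;
\item $(\gamma^-,\gamma^+)$ for each triple $\gamma$.
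\end{itemize}
A \emph{labelling} is a map $Z$ from the nodes to $\{0,1\}$ that obeys all the
inequalities and has $Z(-x)=1-Z(x)$ on the boundary of $Q$. It \emph{cuts} a
pair $(a,b)$ if $Z(a)=0$ and $Z(b)=1$.

\begin{proposition}\label{prop:BU}
If there are labellings $Z^1,\dots,Z^d$ such that no watched pair is cut by all
of them, then $\varphi$ is satisfiable.
\end{proposition}
\begin{proof}
Define $\Gamma:[-k,k]^d\to[-1,1]^d$ by interpolating $(2Z^j-1)_{j\in[d]}$
multilinearly in each cell. Then $\Gamma(-x)=-\Gamma(x)$ on the boundary of
$[-k,k]^d$. The least and greatest corners of any facet of a cell form a watched
pair. Some $Z^j$ does not cut this pair, and by monotonicity it is constant on
the corners of the facet. So $\Gamma$ maps the boundary of each cell into the
boundary $\Sigma$ of $[-1,1]^d$.

Suppose that for every cell, some vertex $p$ of $[-1,1]^d$ is not the image of a
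corner. Since $p$ is an extreme point, $\Gamma$ maps the boundary of that cell
into $\Sigma\setminus\{p\}$. This space is contractible, so the boundary map
extends over the cell with values in $\Sigma$. Doing this in all cells gives a
continuous map from a $d$-ball to a $(d-1)$-sphere that is odd on the boundary.
The Borsuk--Ulam theorem~\cite[Theorem 2.1.1]{Mat} says that no such map exists.

Put $J(a)=\{j:Z^j(a)=1\}$. We have shown that in some cell the monotone map
$S\mapsto J(\cor S)$ is a bijection of $2^{[d]}$. A monotone bijection of a
finite poset to itself is an automorphism, so this one is induced by a
permutation of $[d]$. After renumbering the labellings, $J(\cor S)=S$ for all
$S$.

In this cell $J(y^-)\subseteq\{1,2\}$ and $J(y^+)\supseteq K\cup J(y^-)$. The
watched pairs give $J(y^-)\ne\varnothing$ and $J(y^+)\ne[d]$. Hence
$J(y^-)=\{v(y)\}$ and $J(y^+)=K\cup\{v(y)\}$ for some $v(y)\in\{1,2\}$. The same
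holds for the constants, with $v(i)=i$. If $v$ violated a triple $\gamma$, we
would have $J(\gamma^-)=\varnothing$ and $J(\gamma^+)=[d]$, and all the
labellings would cut $(\gamma^-,\gamma^+)$. So $v$ satisfies $\varphi$.
\end{proof}

\paragraph*{The clauses:}
View the nodes as Boolean variables and each inequality $a\le b$ as the clause
$\neg a\vee b$. Two modifications give a 2-CNF formula $\Phi$, which we treat as
a set of clauses.
\begin{enumerate}
\item For each watched pair $(a,b)$ of each cell, add new variables $a',b'$ with
$a'\le a$ and $b\le b'$.
\item From each antipodal pair of boundary points discard one point $x$. Replace
it by a new variable $x^\downarrow$ wherever it is the right side of an
inequality, and by a new variable $x^\uparrow$ wherever it is the left side. Add
the two \emph{twisted} clauses $x^\downarrow\le\neg(-x)$ and
$\neg(-x)\le x^\uparrow$.
\end{enumerate}
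A satisfying assignment of $\Phi$ gives a labelling, by setting $Z(x)=1-Z(-x)$
at the discarded points. If this labelling cuts a watched pair $(a,b)$, then the
assignment cuts $(a',b')$.

An \emph{item} is one of the pairs $(a',b')$, or a variable in no such pair. Its
\emph{position} is $x$ if it is one of $x,x^\downarrow,x^\uparrow$ or was created
for the cell at $x$. Its \emph{type} is its description with the position
omitted. There are $O(N)$ types, and the items at one position occur in $O(N)$
clauses. Every clause involves two different items. Their positions lie on the
boundary if the clause is twisted, and otherwise differ by at most $1$ in each
coordinate. A literal that occurs in $\Phi$ is determined by its item and its
sign, since $a'$ occurs only negatively and $b'$ only positively.

We also assign \emph{heights}. A point $x$ has height $h(x)=\sum_jx_j$. In the
cell at $x$, the nodes $\gamma^-,y^-,y^+,\gamma^+$ have heights $h(x)$ plus
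$\frac12,\frac34,d-\frac34,d-\frac12$, respectively. Put
\[
h(a')=h(a)-\tfrac1{10},\quad h(b')=h(b)+\tfrac1{10},\quad
h(x^\downarrow)=h(x)-\tfrac1{20},\quad h(x^\uparrow)=h(x)+\tfrac1{20},
\]
and $h(\neg a)=-h(a)$. Each original inequality raises the height by at least
$\frac14$. Hence each inequality of $\Phi$ raises it strictly. Also, for each
pair item,
\begin{equation}\label{eq:height}
0<h(b')-h(a')<d.
\end{equation}

\paragraph*{The construction:}
A \emph{carrier} is a directed cylinder. Its vertices are the points
$(i,j)\in\mathbb Z^2$ whose \emph{level} $i+j$ lies in $[-20k,20k]$, with
$(i,j)$ and $(i+40k,j-40k)$ identified. Its arcs go from $(i,j)$ to $(i+1,j)$
and to $(i,j+1)$. The \emph{column} of a vertex is $i-j$ modulo $80k$. To
\emph{fold} a carrier, keep all levels and the columns in $[-20k,20k]$, and send
each column $\delta\in(20k,60k)$ to $40k-\delta$. Folding maps arcs to arcs of
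the plane grid $\mathbb Z^2$.

A carrier defines a bipartite instance whose agents are paths from the bottom
level to the top level.
\begin{itemize}
\item For each $\delta$, the arcs between columns $\delta$ and $\delta+1$ form a
zigzag path. These paths are the men.
\item The maximal horizontal and vertical paths are the women.
\end{itemize}
Each arc lies on one man and one woman, and is an edge between them. Men prefer
lower arcs and women prefer higher arcs. A woman has $40k$ arcs, which lie on
different men, so this graph is simple. At an inner vertex, the four incident
arcs form a $4$-cycle on the two men and two women through that vertex.

We give each item a color, as specified below. Write its position uniquely as
$x=z+\alpha\one+\beta e_1$ with $z_1=z_2=0$, so that $\alpha=x_2$ and
$\beta=x_1-x_2$. We use one carrier for each combination of $z$, type and color
that occurs. In its carrier, the item occupies the arc
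\[
(5\alpha,5\beta)\to(5\alpha+1,5\beta).
\]
A single variable is identified with the tail of this arc, and a pair $(a',b')$
with its tail and head. These arcs are vertex-disjoint, have inner ends, and are
fixed by folding.

The agent of a positive literal is the man on the arc of its item. The agent of
a negative literal is the woman on that arc. For each clause of $\Phi$ we add a
\emph{clause edge} between the agents of its two literals. Each of the two ranks
this edge between its two arcs at the variable of its literal. Clause edges at
the same place in a list are ordered arbitrarily. This is the instance $G$, and
the split is into men and women.

\begin{proposition}\label{prop:simple}
With a suitable coloring by $O(N^2)$ colors, $G$ is simple. It has
$n=O(k^cN^3)$, $m=O(k^{c+1}N^3)$ and $t=(2k+1)^d-(2k-1)^d$.
\end{proposition}
\begin{proof}
The \emph{track} of a literal at position $x$ is the line through $x$ with
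direction $\one+e_1$ if the literal is positive, and with direction $\one$ if it
is negative. Within a carrier, the man of an item determines $\alpha-\beta$ and
the woman determines $\beta$. So literals with the same agent have the same
track.

Only $O(N)$ clauses have a given pair of tracks. Indeed, the tracks of an
untwisted clause have different directions, and so contain $O(1)$ pairs of
positions that differ by at most $1$ in each coordinate. For twisted clauses,
note that a track contains at most $2d$ boundary points, as all its coordinates
strictly increase.

Let two different items \emph{conflict} if they occur in one clause, or in two
clauses with the same pair of tracks. Each item has $O(N^2)$ conflicts. Color
greedily so that conflicting items get different colors. Every clause edge then
joins different carriers. If two clause edges have the same ends, their clauses
have the same tracks, and corresponding items have the same color. These items
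must then be equal, and so the clauses are equal. Thus $G$ is simple.

There are $O(k^{d-2})$ values of $z$, and hence $O(k^{d-2}N^3)$ carriers. Each
has $O(k)$ agents and $O(k^2)$ edges. There are $O(k^dN)$ clauses. The same-side
edges are those of the twisted clauses, whose number equals the number of
boundary points.
\end{proof}

A \emph{state} is an assignment of $0$ or $1$ to all carrier vertices that is
$0$ on the bottom levels, $1$ on the top levels, nondecreasing along arcs, and
satisfies $\Phi$.

\begin{proposition}\label{prop:states}
The stable matchings of $G$ are exactly the sets of arcs cut by states.
\end{proposition}
\begin{proof}
A state cuts exactly one arc of each agent, and so gives a perfect matching. An
arc with both ends $1$ is rejected by its man, and an arc with both ends $0$ by
its woman. A clause edge is rejected by the agent of a true literal. So the
matching is stable.

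For the converse we first construct a fractional matching. Consider the digraph
on the literals $a,\neg a$ of the inner carrier vertices. It has arcs $a\to b$
and $\neg b\to\neg a$ for each carrier arc $a\to b$ between inner vertices, and
for each inequality $a\le b$ of $\Phi$. We claim that it is acyclic.

The carriers are acyclic and the inequalities raise the height. So it suffices
to show that a nontrivial carrier path between variables of $\Phi$ raises the
height. Let the path go from an item at $x$ to an item at $\hat x$. These items
have the same type. After folding, neither coordinate decreases along the path.
So $\hat x-x=\alpha\one+\beta e_1$ with integers $\alpha,\beta\ge0$, and
$\alpha\ge1$ if the path goes from a head to a tail. If it joins two tails or
two heads, then $\hat x\ne x$ and the height rises. In the other two cases it
rises by~\eqref{eq:height}. This proves the claim.

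Take a topological numbering $\tau$, and put
$\pi(a)=\frac12+\eta(\tau(a)-\tau(\neg a))$, with $\eta>0$ so small that
$0<\pi<1$. Then $\pi(\neg a)=1-\pi(a)$, and $\pi$ strictly increases along the
arcs of the digraph. Set $\pi=0$ on the bottom levels and $\pi=1$ on the top
levels. Give each carrier arc $a\to b$ the weight $w=\pi(b)-\pi(a)>0$, and give
the clause edges weight $0$. The weights at each agent sum to $1$.

For an edge $e$, let $\Delta_w(e)$ be $w(e)$ plus, for each end of $e$, the
weight of the edges which that end prefers to $e$. A carrier arc $a\to b$ has
$\Delta_w=(\pi(b)-\pi(a))+\pi(a)+(1-\pi(b))=1$. The edge of a clause $a\vee b$
has $\Delta_w=\pi(a)+\pi(b)>1$.

Now let $M$ be stable, and define $\Delta_M$ in the same way from its indicator
vector. Stability gives $\Delta_M\ge1$. We use the double count behind
complementary slackness for stable matchings~\cite{RRV}:
\[
\sum_{e\in M}\Delta_w(e)+\sum_{f\in E(G)}w(f)\Delta_M(f)=2|M|.
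\]
It holds because, for each $e\in M$ and each end of $e$, the left side counts
the weight of every edge at that end once. The first sum is at least $|M|$, and
the second is at least $n/2\ge|M|$. So equality holds throughout. Thus $M$ is
perfect, it contains no clause edge, and $\Delta_M(f)=1$ for every carrier arc
$f$.

The last condition says that the man and the woman of $f$ are both matched by
$f$, both matched below $f$, or both matched above $f$. The arcs at an inner
vertex connect the four agents through it, so these agents are all matched below
the vertex or all above it. Assign $1$ to the vertex in the first case and $0$
in the second. With $0$ at the bottom and $1$ at the top, this assignment is
nondecreasing and cuts exactly $M$. It satisfies $\Phi$, because the edge of a
false clause would block $M$.
\end{proof}

\begin{lemma}\label{lem:gap}
The instance $G$ is solvable, and $\nu_{c+1}(G)\ge k$. If $\varphi$ is
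satisfiable then $\nu_c(G)\ge k$. Otherwise $\nu_c(G)=c$.
\end{lemma}
\begin{proof}
For $0\le\ell<k$ and $x\in\mathbb Z^d$, let $Z_\ell(x)=0$ if the vector
$(\sg_\ell(x_1),\dots,\sg_\ell(x_d))$ is nonzero and its first nonzero entry is
negative. Let $Z_\ell(x)=1$ otherwise. Each $Z_\ell$ is monotone, and
$Z_\ell(-x)=1-Z_\ell(x)$ on the boundary of $Q$. By~\eqref{eq:sg},
\begin{equation}\label{eq:cuts}
\text{a pair $(x,x+\one_R)$ is cut by at most $|R|$ of $Z_0,\dots,Z_{k-1}$.}
\end{equation}

Fix any assignment $v$ to the variables of $\varphi$. In each cell, send
$y^-,y^+,\gamma^-,\gamma^+$ to the corners indexed by
\[
\{v(y)\},\qquad K\cup\{v(y)\},\qquad\{v(y_1)\}\cap\{v(y_2)\},\qquad
K\cup\{v(y_2),v(y_3)\},
\]
respectively. Send $x,x^\downarrow,x^\uparrow$ to $x$, and send $a',b'$ to the
images of $a,b$. Every untwisted inequality becomes a coordinatewise inequality
between points. So composing this map with any $Z_\ell$ satisfies $\Phi$.

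We extend the map to the carriers. For each type there are sets $S\subseteq T$
such that an item of this type at $x$ is sent to $(x+\one_S,x+\one_T)$; for a
single variable we take $T=S$. If $v$ satisfies $\varphi$, then
$T\setminus S\ne[d]$ for every type. For a carrier with offset $z$ and this
type, define $F:\mathbb Z\to\mathbb Z^d$ by $F(i+5)=F(i)+\one$ and
\[
F(0)=\one_S,\quad F(1)=\one_T,\quad F(2)=\one_{T\cup\{1\}},\quad F(3)=\one,\quad
F(4)=\one+\one_{S\cap\{1\}}.
\]
Let $\psi$ send a vertex that folds to $(i,j)$ to the point
$z+F(i)+\lfloor j/5\rfloor e_1$. This agrees with the map above on the variables
of $\Phi$. The first coordinate of $\psi$ is within $2$ of one fifth of the
level, so it is at most $-k$ at the bottom and at least $k$ at the top. Every
arc is sent to a pair $(x,x+\one_R)$, where $R=T\setminus S$, or
$R\subseteq\{1\}$, or $1\notin R$.

Hence the $k$ maps $Z_\ell\circ\psi$ are states. By~\eqref{eq:cuts}, each arc is
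cut by at most $d=c+1$ of them, and by at most $c$ if $v$ satisfies $\varphi$.
Proposition~\ref{prop:states} now gives solvability and both lower bounds.

Finally, suppose that $\nu_c(G)>c$. Then some $d$ stable matchings have no edge
common to all of them. Their states give $d$ labellings. A watched pair $(a,b)$
cut by all these labellings would put the arc of $(a',b')$ in all $d$ matchings.
So Proposition~\ref{prop:BU} shows that $\varphi$ is satisfiable. Repeating one
stable matching shows that $\nu_c(G)\ge c$ always.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The construction takes time polynomial in $k$ and $N$. For fixed $k$,
Proposition~\ref{prop:simple} and Lemma~\ref{lem:gap} give (a). For (b), take
$k=N^p$ with a large constant $p$. Then $n=O(k^{c+3/p})$ and
$m=O(k^{c+1+3/p})$, so for large $N$ the gap $k/c$ exceeds both
$n^{1/c-\varepsilon}$ and $m^{1/(c+1)-\varepsilon}$. For (c), let $\varphi$
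consist of the single unsatisfied triple $(1,2,1)$. Then $\nu_c=c$, while every
hitting set $B$ has $(c+1)|B|\ge\nu_{c+1}\ge k$.
\end{proof}

Taking $c=1$ and $k=2$ shows how soon exact optimization becomes hard.

\begin{corollary}
Deciding whether a solvable instance has two disjoint stable matchings is
NP-complete, even given $16$ edges whose deletion makes the graph bipartite.
\end{corollary}

\section{Conclusion}

For each fixed $c$, the exact algorithm for packing stable matchings in
bipartite graphs extends to all solvable instances with a loss of
$O(\min\{n,t\}^{1/c})$. Unless $\mathsf{P}=\mathsf{NP}$, neither the order of
this loss in $t$ nor its exponent in $n$ can be improved. Two questions remain.
Can the ratio of Theorem~\ref{thm:main}(b) be reached in linear time for all
$t$? And is the exact problem polynomial when there is only one same-side edge?

\end{document}
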